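# The Server–Device Trade-off in Device-Wise Network Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

In device-wise pruning, a server keeps one network as a weight bank, and each of $N$ devices obtains its own model by deleting channels. We determine, up to one logarithmic factor, how much personalization this can provide. Let the models have width $d$, let the bank cost $S$ FLOPs, and let each sub-network cost $D$ FLOPs. If residual connections are nested to a fixed depth $j$, the number of private parameters available to each device is

$$\widetilde\Theta\Big(\frac SN+\frac{D}{d^{1/(j+1)}}\Big).$$

The construction is explicit. The converse allows arbitrary real weights, arbitrary widths and depth, and a bank designed with knowledge of every device. Consequently, serving arbitrary quantized ReLU models of fixed depth leaves two options, up to logarithms. Either the bank is as large as $N$ separate models, or the device cost grows from $d^2$ to $d^{2+1/(j+1)}$, at which point one bank serves any number of devices. The exponent is $3$ for plain networks and $5/2$ for residual networks with deep enough branches, and it tends to $2$ with further nesting.

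## 1. Introduction

Devices in federated learning (FL) have different data and little computing power. Gao *et al.* [7] address both problems with Device-Wise Network Pruning (DWNP). Their server-side network acts as a bank of weights, and a channel mask extracts a small dense network for each device. This is more accurate than giving all devices the same pruned network, but it needs a larger server-side network. They measure this trade-off experimentally, while their theory concerns convergence to a stationary point.

We ask what the best bank and masks could achieve. A bank can always reserve separate channels for every device, but it then grows linearly with $N$. The promise of device-wise pruning is that exponentially many masks can recombine a fixed set of weights, so that the bank stops growing while the devices stay small.

Counting masks does not decide whether this is possible. A channel placed between two narrow layers is almost free, so $D$ FLOPs can hold about $D$ mask bits. We show that most of these bits cannot reach the output. A narrow part of a network affects the local behavior of the model only through a small matrix, and connecting it to a wide part is expensive. Balancing these two effects at every level of a residual architecture gives the cost of a private parameter. Our contributions are as follows.

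- We construct banks, independent of $N$, in which masks set private parameters at a cost of $O(d^{1/(j+1)})$ FLOPs each. They reproduce deep ReLU models with quantized private updates exactly.
- We prove that no bank of the same nesting depth does better by more than a logarithmic factor. This holds for typical devices, however small their heterogeneity.
- We obtain the whole trade-off between server cost, device cost and the fraction of heterogeneity captured.
- For weights of bounded precision, we locate a threshold inside the residual family. Branches with two hidden feature maps have exponent $3$, and branches with three have exponent $5/2$.

## 2. Related Works

**Personalization by Masks.** Masks over shared weights are used in personalized FL [7, 12, 17] and in continual learning [19]. Dittrich *et al.* [4] prove a description-length advantage of shared representations for quantized networks. We know of no earlier matching bounds for the joint server and device cost of channel masks.

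**Expressive Power of Pruning.** (1) Weight pruning. A random network with logarithmic overparameterization contains an approximation of every smaller target [14, 15]. Assembling a weight from its digits, which is our base case, is standard in that literature [14, 16].

(2) Structured pruning. Da Cunha *et al.* [3] obtain polynomial overparameterization by removing filters and blocks of weights. Ferré *et al.* [6] prove lower bounds for neuron pruning of random one-hidden-layer networks. Closest to our setting, Giannou *et al.* [9] reproduce a width-$d$ network by tuning only per-channel normalization parameters in a random network of width $d^2$. This takes order $d^3$ operations per layer. These works use random weights, whereas our converse covers trained banks. It shows that the cubic cost cannot be avoided in plain networks that serve many devices, even with real per-channel scales.

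**Masks on Residual Connections.** Channel pruning normally gives the same mask to feature maps that are added together [5], and we follow this convention. DISP-LLM [8] removes the coupling by indexing into the residual stream. Section 4 quantifies the difference.

**Proof Techniques.** Our recursive tiling follows blocked matrix algorithms from I/O complexity [10]. The converse uses Warren's bound on sign patterns [18], as VC-dimension bounds do [2]. Replacing part of a circuit by a short description of its effect goes back to Nechiporuk [13]. The new step is Lemma A.5, which charges such a description to the FLOPs of a pruned network.

## 3. Method

### 3.1. Notations

We write $\sigma$ for ReLU and $\|\cdot\|$ for the Euclidean or Frobenius norm. A *$b$-bit* matrix has integer entries of absolute value less than $2^b$, where $b\ge1$. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $d\ge2$, $1\le r\le d$, $j\ge0$, and

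$$\tau=d^{1/(j+1)}.$$

Inputs are uniform on $\mathcal X=[-\sqrt3,\sqrt3]^d$, so they have mean zero and identity covariance.

### 3.2. Federated Learning Setting

**Deep targets.** Device $n$ wants the network $f_n=T_{n,L}\circ\sigma\circ\cdots\circ\sigma\circ T_{n,1}$, where

$$T_{n,l}(z)=W_lz+c_l+\zeta_l\,(U_{n,l}V_{n,l}z+u_{n,l}).\tag{1}$$

The *base model* consists of $W_l\in\mathbb R^{d\times d}$, $c_l\in\mathbb R^d$ and $\zeta_l\in\mathbb R$, and is common to all devices. The private parameters $U_{n,l},V_{n,l},u_{n,l}$ are $b$-bit, with sizes $d\times r$, $r\times d$ and $d\times1$. Small $r$ gives low-rank adaptation [11], and $r=d$ includes all quantized networks of width $d$.

**Random heterogeneity.** To measure partial personalization, we use the linear targets

$$f_n(x)=A_nx,\qquad A_n=A_0+G_n.\tag{2}$$

The first $r$ rows of the $G_n$ contain independent uniform signs, and the other rows are zero. The matrix $A_0$ is fixed, and its singular values are all at least $3\sqrt d$. Taking $A_0$ large makes the relative heterogeneity arbitrarily small.

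On $\mathcal X$, Eq. 2 is a special case of Eq. 1 for every $L$. Indeed, the first layer can add a large bias, the following layers can be identities, and the last can remove the bias.

### 3.3. Weight Banks and Sub-networks

A *layer* is a dense affine map, such as a $1\times1$ convolution at one position. Its cost is its input width times its output width. The *cost* of a network is the total cost of its layers.

A *level-$j$ network* is a nonempty composition of *units*, each optionally followed by ReLU. For $j=0$, every unit is a layer. For $j\ge1$, a unit may also be a *block*

$$z\mapsto P(z)+F_1(z)+\dots+F_k(z),\qquad k\ge1.$$

The shortcut $P$ is the identity or a layer. Each *branch* $F_i$ is a level-$(j-1)$ network whose first and last units are layers, with no ReLU after the last. Thus plain networks have level 0, residual networks have level 1, and residual-in-residual networks have level 2. The widths and the numbers of units and branches are unrestricted.

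A unit other than an identity-shortcut block is a *link*. The links of a network cut it into *streams* $s_0,\dots,s_m$, and link $i$ joins $s_{i-1}$ to $s_i$. The feature maps in one stream share their channels. For a branch, $s_0$ and $s_m$ are the streams of the parent that it reads and writes, and the others are its *own* streams. All streams of the outermost network are its own, and they form the *trunk*.

A *bank* is a level-$j$ network from $\mathbb R^d$ to $\mathbb R^d$ with real weights. A *sub-network* keeps a subset of the channels of each stream, including all input and output channels. Its cost is computed from the remaining widths. In DWNP, the bank corresponds to the server-side network after permanent pruning.

For the converse we give devices more freedom. At the start of each stream, a device may also rescale and shift each channel by real numbers of its choice. Our constructions do not use this freedom.

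Call $x$ *regular* for a network $g$ if the set of ReLUs with positive input is constant near $x$. Almost every point is regular. Define

$$\operatorname{err}(g,A)=\min_{x\in\mathcal X\text{ regular}}\|\nabla g(x)-A\|^2,\qquad \operatorname{loss}(g,A)=\mathbb E_x\|g(x)-Ax\|^2 .$$

The first quantity only asks for the right linear behavior near one input. It vanishes if $g$ reproduces the target, and it equals the test loss if $g$ is linear. The best *personalization gain* for Eq. 2 is

$$\Gamma_j(S,D)=\sup\ \frac1N\sum_{n=1}^N\big(rd-\operatorname{err}(g_n,A_n)\big).\tag{3}$$

The supremum is over level-$j$ banks of cost at most $S$ and their sub-networks $g_n$ of cost at most $D$. All of these may depend on $G_1,\dots,G_N$. The base model has gain 0, and each private sign that is set correctly adds 1. So $\Gamma_j$ counts private parameters per device.

### 3.4. Generate Sub-networks from Digits

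A hidden channel that reads $x_k$ and adds $\pm2^tx_k$ to $y_i$ lets the mask set one digit of the entry $(i,k)$. Between feature maps of width $g$, this channel costs $2g$. We therefore cut the matrix into small tiles and reach the tiles through nested branches. Alg. 1 does this for integers $q_0,\dots,q_j$, with $g_h=q_0\cdots q_h$.

> **Algorithm 1: The module $\mathcal M_h$ and its mask for a $b$-bit matrix $M$ of size $g_h\times g_h$**
>
> **If $h=0$:**
> 1. Create a hidden channel for each $i,k\le g_0$, each $0\le t<b$ and each sign. It reads $x_k$ and adds $\pm2^tx_k$ to $y_i$.
> 2. *Mask:* keep the channels given by the sign and binary digits of each $M_{ik}$.
>
> **If $h\ge1$:**
> 1. Apply the layer $x\mapsto(x,y)$ with $y=0$. Split both $x$ and $y$ into $q_h$ groups of size $g_{h-1}$.
> 2. For each pair of groups, append an identity-shortcut block with one branch. The branch selects the group of $x$, applies a copy of $\mathcal M_{h-1}$, and writes to the group of $y$.
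> 3. Apply the layer $(x,y)\mapsto y$.
> 4. *Mask:* in each copy, use the mask for the corresponding tile of $M$.

The weights of the module do not depend on $M$. A device can therefore compute its mask locally.

### 3.5. Theoretical Guarantee of Optimality

**Theorem 3.1.** *Suppose $C(j+1)d^2\le D\le S$. With probability at least $1-e^{-S}$ over Eq. 2,*

$$c\min\Big\{rd,\ \frac SN+\frac{D}{(j+1)\tau}\Big\}\ \le\ \Gamma_j(S,D)\ \le\ \min\Big\{rd,\ C\Big(\frac SN+\frac D\tau\Big)\log(NS)\Big\}.$$

*The right inequality needs only $d^2\le D\le S$.*

The term $S/N$ is a device's share of the weights, and $D/\tau$ is what its mask can carry. No way of combining the two gains more than a logarithmic factor. Both terms are attained for deep nonlinear targets.

**Theorem 3.2.** *Any $N$ targets of the form in Eq. 1 are exactly sub-networks of each of the following banks.*

*(a) A plain bank with $S\le2Ld(d+2Nr)$ and $D\le6Ld^2$.*

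*(b) A level-$j$ bank with $D\le S\le CL(b+j)(d^2+\tau rd)$. This bank depends neither on $N$ nor on the private parameters.*

**Corollary 3.3.** *Fix $L,b,j$, and let the implied constants depend on them. Suppose $d^2\lesssim D\le S$. For all families of $N$ targets in Eq. 1 to be served exactly by level-$j$ banks with budgets $(S,D)$, the condition*

$$S\gtrsim Nrd\qquad\text{or}\qquad D\gtrsim r\,d^{\,1+1/(j+1)}$$

*is sufficient. It is also necessary, up to a factor $O(\log(NS))$.*

The next two results transfer the converse to the test loss.

**Proposition 3.4.** *If every path through a bank of cost at most $S$ meets at most $H$ ReLUs, then its sub-networks satisfy*

$$\operatorname{err}(g,A)\le8d^3(S+1)^{2H}\operatorname{loss}(g,A).$$

*For $H=0$, they satisfy $\operatorname{err}\le\operatorname{loss}$.*

Hence an average test loss below $r/(16d^2(S+1)^{2H})$ gives gain at least $rd/2$, which already forces the necessary condition of Corollary 3.3. For bounded $H$, this accuracy is inverse polynomial.

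**Proposition 3.5.** *Fix a level-1 architecture of cost $S\ge2$ whose branches have at most two hidden feature maps. Suppose each parameter lies in a fixed set of $2^\beta$ values, where $\beta\ge1$. Suppose devices use only masks, have cost at most $D$, and keep at least $d$ channels in each trunk stream. Put $Q=\beta S/N+(D/d)\log S$.*

*(a) With probability at least $1-e^{-S}$ over Eq. 2, all choices of weights and masks have average test loss at least $rd-CQ$.*

*(b) For $d\ge4$ and $L\ge2$, there is a base model for which serving all families in Eq. 1 exactly requires $Q\ge c\,bLrd$.*

## 4. Consequences

Tab. 1 lists the optimal costs when the number of devices is unbounded.

| Bank | FLOPs per private parameter | Cost of serving all models ($r=d$) | Largest rank at cost $\widetilde O(d^2)$ |
|---|---|---|---|
| Plain | $d$ | $d^3$ | $1$ |
| Residual, at most 2 hidden maps per branch† | $d$ | $d^3$ | $1$ |
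| Residual, 3 or more hidden maps allowed | $d^{1/2}$ | $d^{5/2}$ | $d^{1/2}$ |
| Level $j$ | $d^{1/(j+1)}$ | $d^{2+1/(j+1)}$ | $d^{j/(j+1)}$ |
| Level $\lceil\log_2d\rceil$ | $1$ | $d^2$ | $d$ |

Table 1. Matching bounds, up to logarithms, for fixed $L$ and $b$. †Under the assumptions of Proposition 3.5, with $O(\log d)$-bit weights.

**When the bank stops growing.** For $r=d$, the least server cost is $\widetilde\Theta(d^2\min\{N,\tau\})$. With fewer than $\tau$ devices, separate storage is essentially optimal. With more, the bank can stop growing, but each device must then pay a factor of about $\tau$. A substantially smaller device overhead saves at most a logarithmic factor on the server.

**Budgets of the kind used in DWNP.** In [7], both budgets are constant fractions of the original cost, and the residual blocks have short branches. In our model this corresponds to the second row of Tab. 1 with $S,D=\Theta(d^2)$. Each device then has $\widetilde O(d^2/N+d)$ private parameters. For large $N$, this allows about a rank-one update. Branches with three hidden maps raise the rank to $\sqrt d$ at the same order of cost.

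**The cost of tied masks.** Suppose a branch could read one trunk coordinate and write one trunk coordinate by indexing, in the manner of [8]. One such branch with $2b$ digit channels would set one entry at cost $4b$, giving a total of $O(bd^2)$. So tying the masks across residual additions costs a level-1 bank a factor $\widetilde\Theta(\sqrt d)$.

## 5. Conclusion

We determined the server–device trade-off of device-wise channel pruning up to a logarithmic factor. It is governed by the nesting depth of the residual connections.

Two cases remain open. For general banks, our converse does not grow with the target depth $L$. It also does not cover a constant relative test loss in nonlinear banks. Proposition 3.5 settles both points only for short branches and finite precision. Our results concern the best possible bank and masks, and do not say whether gradient training finds them.

## A. Proof of the Trade-off

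### A.1. Useful Lemmas

**Lemma A.1** (Warren [18]; see [1] for the version with zeros). *A list of $m\ge p$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables takes at most $(8e\Delta m/p)^p$ sign vectors in $\{-,0,+\}^m$.*

Padding the list gives the bound $(8e\Delta m)^p$ for all $m,p\ge1$. We use this form.

**Lemma A.2.** *Let $\mathcal B$ be a fixed finite set of tuples $B=(B_1,\dots,B_N)$ of $d\times d$ matrices. With probability at least $1-e^{-S}$, every $B\in\mathcal B$ satisfies*

$$\sum_n\big(\|G_n\|^2-\|G_n-B_n\|^2\big)\le2\log|\mathcal B|+2S.$$

*Proof.* Half of the left side equals $\langle G,B\rangle-\|B\|^2/2$. Its exponential has expectation at most 1, because $\cosh t\le e^{t^2/2}$. Apply Markov's inequality and a union bound. □

For the constructions, let $d'$ be the power of two in $[d,2d)$. Write $d'=q_0\cdots q_j$, where the $q_h$ are powers of two whose exponents differ by at most one. Then $\tau/2\le q_h\le4\tau$.

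**Lemma A.3.** *The module $\mathcal M_h$ has level $h$ and cost at most $20(b+h)\tau g_h^2$. With the mask of Alg. 1, it computes $x\mapsto Mx$.*

*Proof.* For $h=0$, correctness is the binary expansion. For $h\ge1$, no block changes $x$, and each block adds the contribution of one tile to $y$. Each branch has level $h-1$.

Write the cost as $\kappa_hg_h^2$. The base module has $2bg_0^2$ hidden channels, so $\kappa_0=4bq_0\le16b\tau$. For $h\ge1$, the two outer layers cost $4g_h^2$ in total. In each of the $q_h^2$ branches, selecting and writing cost $4g_hg_{h-1}$ in total. Since $g_h=q_hg_{h-1}$,

$$\kappa_h=4+4q_h+\kappa_{h-1}\le20\tau+\kappa_{h-1}.\qquad\square$$

**Lemma A.4.** *Let $w\le4d$. Let $X,Y\subset\{1,\dots,w\}$ be disjoint, one of size at most $r$ and the other of size at most $d$. There is a level-$j$ network on $\mathbb R^w$, of cost at most $C(b+j)(d^2+\tau rd)$, with the following property. For every $b$-bit matrix $M$, some mask makes it compute $z_Y\leftarrow z_Y+Mz_X$ and leave the other coordinates unchanged.*

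*Proof.* If $j=0$, then $\tau=d$. Use one hidden feature map with $w$ channels that copy $z$ and at most $2brd$ digit channels. The cost is at most $2w(w+2brd)$.

If $j\ge1$, put $g=g_{j-1}=d'/q_j$. Then $d\le4\tau g$ and $g\le4d/\tau$. Cut $M$ into at most $q_j(r/g+1)$ tiles of size $g\times g$, padding with zeros. For each tile, use a block whose branch selects the inputs, applies $\mathcal M_{j-1}$ and writes the outputs. Each block costs at most

$$8dg+20(b+j)\tau g^2\le52(b+j)\tau g^2 .$$

As $q_jg<2d$, the total is at most $104(b+j)\tau d\,(r+4d/\tau)$. □

For $j=1$, these branches have three hidden feature maps, of widths $g$, $2bg^2$ and $g$.

### A.2. Compression Lemma

Fix a level-$j$ architecture of cost at most $S$. It has at most $S$ layers. Its parameter vector $\theta$, including biases, has at most $2S$ entries. Every stream is an end of some layer, so there are at most $2S$ channels, counted once per stream.

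**Lemma A.5.** *Let $D\ge d^2$. There is a set of at most $(2S+1)^{3D/\tau}$ records, independent of $\theta$, such that each record $R$ specifies:*

- *a vector $\xi$ of at most $9D/\tau$ real variables;*
- *a list of at most $8S^3$ polynomials in $(\theta,\xi)$ of degree at most 2;*
- *for each sign vector $\omega$ of this list, a matrix $J_{R,\omega}(\theta,\xi)$ of polynomials of degree at most $4S$.*

*These have the following property. Let $g$ be a sub-network of cost at most $D$ of the bank with parameters $\theta$. Let $x$ be regular, with $\operatorname{rank}\nabla g(x)\ge d/2$. Then $\nabla g(x)=J_{R,\omega}(\theta,\xi)$ for some $R$ and $\xi$, where $\omega$ is the sign vector at $(\theta,\xi)$.*

*Proof.* All widths $w(s)$ and layer costs below refer to the sub-network. Link $i$ of any network contains a layer of cost $w(s_{i-1})w(s_i)$, namely the link itself or its shortcut. Distinct links give distinct layers.

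**Step 1: collapsing the thin parts.** Give the outermost network height $j$. Give the branches of a network of height $h$ the height $h-1$. Put $t_h=\tau^{h+1}/2$, so that $t_h\ge\tau/2$. Within a network of height $h$, call any of its streams $s_0,\dots,s_m$ *thin* if its width is less than $t_h$.

Process the networks from the outside in, as follows.

- If no stream is thin, *retain* all links and own streams.
- Otherwise, let $s_a$ and $s_{a'}$ be the first and last thin streams. Retain the links $i\le a$ and $i>a'$, and the own streams $s_i$ with $i<a$ or $i>a'$. *Collapse* everything between the output of link $a$ and the input of link $a'+1$. If $a=0$, this part starts at the input of the network, and if $a'=m$, it ends at the output.

Identity-shortcut blocks on retained streams are also retained. Then process the branches of all retained blocks.

The Jacobian of $g$ factors through every trunk stream. Each of these therefore has width at least $d/2=t_j$, and the outermost network has no thin stream.

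Every retained block of a network of height $h$ reads or writes a stream of width at least $t_h$. This gives the invariant:

> (∗) Every processed branch of height $h$ has $\max\{w(s_0),w(s_m)\}\ge t_{h+1}=\tau t_h$.

**Step 2: the collapsed parts have few parameters.** Put the entries of the Jacobian of each collapsed part into $\xi$. One such matrix has $w(s_a)w(s_{a'})$ entries.

Suppose $w(s_0)\ge\tau t_h$. Then $a\ge1$. Also $w(s_1)\ge w(s_a)$, because either $a=1$ or $s_1$ is not thin. So the first layer of the branch costs

$$w(s_0)w(s_1)\ge\tau t_h\,w(s_a)\ge\tau\,w(s_a)w(s_{a'}).$$

Otherwise (∗) gives $w(s_m)\ge\tau t_h$, and the same bound holds for the last layer. Each branch has at most one collapsed part, and different branches charge different layers. These matrices therefore have at most $D/\tau$ entries in total.

**Step 3: the rest has few channels.** The record $R$ lists the channels that the mask keeps in the retained streams and at both ends of the retained links.

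Consider a recorded own stream $s_i$ other than the input stream. If its network has no thin stream, or if $i\le a$, then $s_{i-1}$ is not thin, and we charge $s_i$ to link $i$. Otherwise $i\ge a'$, so $s_{i+1}$ is not thin, and we charge $s_i$ to link $i+1$. In both cases the charged layer costs at least $w(s_i)\tau/2$. No link is charged twice. The outer streams of a processed branch are already recorded by its parent. Since $\tau\le d$ and $D\ge d^2$,

$$|R|\le d+2D/\tau\le3D/\tau .$$

This gives the stated number of records.

The set $R$ determines what was retained. To see this, proceed from the outside in, and scan each branch from both ends. The widths of the outer streams are already known. While the current stream is not thin, the next one is recorded, so its width can be read from $R$. The scans stop at $s_a$ and $s_{a'}$, or cover the branch.

**Step 4: the remaining ReLUs.** Every ReLU outside the collapsed parts lies on a retained stream. A stream may carry many cheap blocks, so we cannot afford to record these ReLU states directly. Instead, add the following quantities, evaluated at $x$, to $\xi$:

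1. the device's scales at the start of each retained stream;
2. the value of each retained stream at its start, after rescaling and shifting and before ReLU;
3. the input to the last layer of each branch of each retained identity-shortcut block.

Items 1 and 2 each contribute at most $|R|$ variables. Each layer in item 3 writes to a stream of width at least $\tau/2$, so item 3 contributes at most $2D/\tau$. Together with Step 2, $\xi$ has at most $9D/\tau$ entries.

Fix one channel of a retained stream that carries $T$ identity-shortcut blocks. Let $v_0$ be its initial value, and let $v_t$ be the amount that block $t$ adds to it. This stream is not thin within the branches of these blocks, so their last layers are retained. Hence each $v_t$ is a polynomial of degree at most 2 in $(\theta,\xi)$, determined by $R$.

Put all interval sums $v_{t'}+\dots+v_t$, for $0\le t'\le t\le T$, into the list. Over all channels, this gives at most $2S(S+1)^2\le8S^3$ polynomials. The input to a ReLU at position $t$ is the interval sum that starts just after the last earlier inactive ReLU, or at 0 if there is none. By induction on $t$, the sign vector $\omega$ determines the state of every ReLU on the stream.

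**Step 5: the Jacobian.** Given $R$ and $\omega$, the chain rule expresses $\nabla g(x)$ through sums and products of four kinds of factors: known submatrices of the bank's weights, known diagonal 0/1 matrices, the device's scales, and the collapsed Jacobians. A monomial uses each layer, each collapsed part and each stream's scale at most once. Its degree is therefore at most $S+S+2S$. □

### A.3. Proof of the Main Theorems

*Proof of Theorem 3.2.* We implement each map in Eq. 1 and place the target's ReLUs between these implementations. We omit the index $l$.

(a) The first layer outputs $z$ and, for each $n$, the $r+1$ channels $(V_nz,1)$. The second layer computes $Wz+c$ and applies $\zeta\,(U_n,u_n)$ to the channels of each $n$. Device $n$ keeps $z$ and its own channels. The server cost is $2d(d+N(r+1))$ and the device cost is $2d(d+r+1)$.

(b) The first layer maps $z$ to $(z,1,p,y)$, where $p=0\in\mathbb R^r$ and $y=0\in\mathbb R^d$. This has width at most $4d$. Apply Lemma A.4 three times, for

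$$p\leftarrow p+V_nz,\qquad y\leftarrow y+U_np,\qquad y\leftarrow y+u_n\cdot1 .$$

The last layer outputs $Wz+c+\zeta y$. The private parameters enter only through the masks. □

*Proof of Theorem 3.1.* **Construction.** Let $1\le r'\le r$. Apply Theorem 3.2 with $L=b=1$, taking $V_n$ to be the first $r'$ rows of $G_n$ and $U_n$ the first $r'$ columns of the identity. This gives gain $r'd$.

Part (a) fits the budgets if $r'\le S/(8Nd)$. Let $C_0$ be the constant in part (b). That part fits the budgets if $D\ge2C_0(j+1)d^2$ and $r'\le D/(2C_0(j+1)\tau d)$. The last bound is at least 1, since $\tau\le d$. Take the better of the two parts and the largest admissible integer $r'$. Rounding loses at most a factor of 2, which proves the left inequality.

**Converse.** Clearly $\Gamma_j\le rd$. For the other bound, we define a finite set $\mathcal B$ that does not depend on $G$.

Take any bank of cost at most $S$ and any set $I$ of devices. For each $n\in I$, take a Jacobian $J_n$ at a regular point of a sub-network of cost at most $D$. Require that $\operatorname{rank}J_n\ge d/2$ and $\|J_n-A_0\|\le2d$. Let $B_n$ be $J_n-A_0$ with its entries rounded down to multiples of $d^{-2}$, and let $B_n=0$ for $n\notin I$. The set $\mathcal B$ consists of all tuples obtained in this way.

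We count them in four steps.

1. There are at most $e^{CS\log S}$ architectures. Each block has a branch, and each branch has its own first layer. So an architecture is a bracketed word of $O(S)$ symbols, with widths at most $S$.
2. There are at most $\big(2(2S+1)^{3D/\tau}\big)^N$ choices of $I$ and of the records from Lemma A.5.
3. The variables $\theta$ and $(\xi_n)_{n\in I}$ number $p\le2S+9ND/\tau$, because $\theta$ is shared. By Lemma A.1, the combined lists take at most $(128eNS^3)^p$ sign vectors.
4. Given the sign vector, each entry of $J_n-A_0$ is a fixed polynomial of degree at most $4S$. Its rounding is determined by comparisons with at most $5d^3$ thresholds. By Lemma A.1, there are at most $(160eSNd^5)^p$ rounded tuples.

Since $d^2\le S$, these bounds give

$$\log|\mathcal B|\le C\,(S+ND/\tau)\log(NS).\tag{4}$$

Assume the event of Lemma A.2 for this $\mathcal B$, and consider any admissible bank and sub-networks. Let $I$ be the set of devices with $\operatorname{err}(g_n,A_n)<rd$. For $n\in I$, let $J_n$ be a Jacobian attaining this error. Then $\|J_n-A_n\|<d$, and hence $\|J_n-A_0\|<2d$.

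By the Eckart–Young theorem, a matrix of rank less than $d/2$ is at distance at least $3\sqrt d\sqrt{d/2}>2d$ from $A_0$. So $\operatorname{rank}J_n\ge d/2$, and the rounded tuple $B$ lies in $\mathcal B$.

Rounding moves each matrix by at most $1/d$. Thus $\|G_n-B_n\|^2\le\operatorname{err}(g_n,A_n)+3$ for $n\in I$. The same inequality holds for $n\notin I$, where $B_n=0$ and $\|G_n\|^2=rd$. Therefore

$$\sum_n\big(rd-\operatorname{err}(g_n,A_n)\big)\le2\log|\mathcal B|+2S+3N.$$

Divide by $N$, and use Eq. 4 and $D/\tau\ge1$. □

*Proof of Corollary 3.3.* Sufficiency is Theorem 3.2. For necessity, the targets in Eq. 2 belong to the class in Eq. 1, and serving them exactly gives gain $rd$. Theorem 3.1 then gives $S/N+D/\tau\ge c\,rd/\log(NS)$. One of the two terms is at least half of this. □

## B. Bounds on the Test Loss

*Proof of Proposition 3.4.* If $H=0$, then $g(x)=Jx+v$, and the loss is $\|J-A\|^2+\|v\|^2$.

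In general, the bank has at most $S$ scalar ReLUs. To see this, charge the ReLUs after a layer to that layer, and those after a block to the last layer of its first branch.

Restrict $g$ to a line, and group the ReLUs by the largest number of ReLUs on a path leading to them. On each piece created by the earlier groups, the inputs of the next group are affine. That group therefore adds at most $S$ breakpoints to the piece. So $\phi(x)=g(x)-Ax$ has at most $K=(S+1)^H$ affine pieces on any line.

Let $\lambda=\sqrt{12}/(2dK)$. In each coordinate direction, the points lying in a maximal affine piece of length less than $\lambda$ form at most a $1/(2d)$ fraction of $\mathcal X$. So the set $\Omega$ of points whose pieces have length at least $\lambda$ in all $d$ directions has probability at least $1/2$.

On a piece of length $\ell\ge\lambda$ in direction $i$,

$$\int\|\phi\|^2\ge\frac{\ell^3}{12}\|\partial_i\phi\|^2\ge\frac{\lambda^2}{12}\int\|\partial_i\phi\|^2 .$$

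Integrating over the lines and summing over $i$ gives

$$\mathbb E\big[\mathbf 1_\Omega\|\nabla\phi\|^2\big]\le\frac{12d}{\lambda^2}\operatorname{loss}(g,A)=4d^3K^2\operatorname{loss}(g,A).$$

Hence some regular point of $\Omega$ has $\|\nabla\phi\|^2\le8d^3K^2\operatorname{loss}(g,A)$. □

*Proof of Proposition 3.5.* Charge each prunable trunk stream to its incoming link. Charge the first hidden map of a branch to the first layer of that branch, and the second hidden map, if present, to the last layer. The charged layers are distinct, and the other end of each has at least $d$ channels. So a device keeps at most $D/d$ prunable channels. The number of tuples of functions $(g_1,\dots,g_N)$ is therefore at most

$$2^{2\beta S}(2S+1)^{ND/d}\le e^{CNQ}.\tag{5}$$

(a) Orthogonal projection onto linear functions gives $\operatorname{loss}(g_n,A_n)\ge\|B_n-G_n\|^2$, where $B_n=\mathbb E[g_n(x)x^\top]-A_0$. Apply Lemma A.2 to these tuples, using Eq. 5 and $S/N\le Q$.

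(b) Let $m=\lfloor d/4\rfloor$ and $r'=\min\{r,m\}$. Use coordinates $(x,t,p,y)\in\mathbb R^m\times\mathbb R\times\mathbb R^{r'}\times\mathbb R^{r'}$, of which there are at most $d$. For $l<L$, let layer $l$ be

$$(x,t,p,y)\mapsto\big(x,\ t-1/L,\ V_lx+(t-1/L)\mathbf 1,\ y+p\big),$$

where $V_l$ is a private $b$-bit matrix. Let the last layer output $y+p$, padded with zeros. These networks have the form of Eq. 1 with a common base model.

Take $1\le k<L$, and use the input $t=(k+\frac12)/L$ and $p=y=0$, with $x$ small and positive. The ReLUs on $p$ are active exactly in layers $1,\dots,k$. The output is thus $(V_1+\dots+V_k)x$ plus a constant. Hence the function on $\mathcal X$ determines every $V_l$, and there are at least $2^{b(L-1)r'mN}$ distinct tuples of targets. Comparing with Eq. 5 gives $Q\ge c\,bLrd$. □
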